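# PITMAN–YOR PROCESSES WITH PRESCRIBED LOG-CONCAVE MEAN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Gaffi, Lijoi and Prünster recovered the base measure of a Pitman–Yor process from the density of its mean. Their formulae concern compactly supported densities and particular values of the discount $\sigma$ and the concentration $\theta$, and they presuppose that a base measure exists. We give a necessary and sufficient condition for existence, together with an inversion formula, for every distribution on the real line and all $0\le\sigma<1$, $\theta>-\sigma$. Our main result concerns log-concave distributions. For $\sigma>0$, all of them are mean distributions if and only if the uniform distribution is one. For $0\le\sigma\le1/2$, all of them are mean distributions if and only if $\theta+\sigma\le1$. For $\sigma>1/2$ we give explicit inner and outer bounds on the corresponding parameter range. The results carry over to the means of location–scale mixture models.

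*MSC2020 subject classifications:* 60G57, 60E10, 62F15, 30E20.

*Keywords and phrases:* Pitman–Yor process, random mean, log-concave distribution, Markov–Krein correspondence, prior elicitation, Schwarzian derivative.

## 1. Introduction.

A Pitman–Yor process on $\mathbb R$ with parameters $\sigma\in[0,1)$ and $\theta>-\sigma$ is the random probability measure

$$\tilde P_{\sigma,\theta}=\sum_{i\ge1}\omega_i\,\delta_{Z_i},\qquad \omega_i=\eta_i\prod_{j<i}(1-\eta_j),\tag{1}$$

where all variables $\eta_i,Z_i$ are independent, $\eta_i\sim\mathrm{beta}(1-\sigma,\theta+i\sigma)$, and each $Z_i$ has law $P_0$, the *base measure* (Pitman and Yor, 1997). The case $\sigma=0$ is the Dirichlet process and the case $\theta=0$ is the normalized stable process. We study the mean

$$M(\tilde P_{\sigma,\theta})=\int x\,\tilde P_{\sigma,\theta}(\mathrm dx)\tag{2}$$

and the set $\mathbb M_{\sigma,\theta}$ of the laws it can have as $P_0$ varies.

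The law of (2) for a given $P_0$ was determined by Cifarelli and Regazzini (1990) when $\sigma=0$, and by Tsilevich (1999) and James, Lijoi and Prünster (2008) when $\sigma>0$. See Pitman (2018) for a survey. Prior elicitation raises the reverse question: one holds an opinion $Q$ about the mean and needs a base measure that reproduces it.

For $(\sigma,\theta)=(0,1)$ a formula for $P_0$ follows from Romik (2004). Gaffi, Lijoi and Prünster (2025, Theorems 3.3, 3.9 and 3.11) give formulae for the Dirichlet process with $\theta<1$, for the normalized stable process, and for $\theta=1$. We use the numbering of the manuscript version of their paper. In those theorems $Q$ has a density on $[0,1]$, subject to integrability or smoothness conditions, and is *assumed* to lie in $\mathbb M_{\sigma,\theta}$. They also show by an example that this assumption can fail.

What is known about membership in $\mathbb M_{\sigma,\theta}$ mostly concerns $\sigma=0$. In that case it is decided by the sign of a logarithmic derivative; see Ruscheweyh, Salinas and Sugawa (2009), Nakano, Trinh and Trinh (2025) and Mergny (2026). The last paper also proves that $\mathbb M_{0,\theta}$ is closed under convolution. On the half-line, sufficient conditions of hyperbolic monotonicity type follow from Behme and Bondesson (2017) and Sjödin (2018), through the link with generalized gamma convolutions described by James, Roynette and Yor (2008). For $\sigma\ge0$ and $\theta>0$, Dolera and Favaro (2026) characterize the possible *joint* laws of mean and variance under a moment condition. Their criterion takes the joint law as input, so it does not decide the question when only $Q$ is given.

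We first extend the three inversion theorems above to all parameters and all laws on $\mathbb R$, with an exact existence criterion (Theorem 3.1). This step follows fairly directly from the classical transform identities. When $\sigma>0$, however, the criterion asks for the sign of a fractional derivative of a nonlinear transform of $Q$, and the main work is to determine this sign from the shape of $Q$.

Theorem 3.2 does so for log-concave laws. For every $\sigma>0$, if the uniform law belongs to $\mathbb M_{\sigma,\theta}$, then so does every log-concave law. For $\sigma\le1/2$, the whole log-concave class is attainable exactly when $\theta\le1-\sigma$. The class contains the normal, logistic, Laplace and triangular laws, the beta and gamma laws with shapes at least one, and their truncations to intervals. For $\sigma>1/2$ the reduction to the uniform law remains exact, but we only bound the resulting parameter range.

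Section 2 sets up the transforms. Section 3 contains the main results and their proofs, and Section 4 applies them to mixtures.

## 2. Pitman–Yor means and their transforms.

Let $\mathbb H$ be the open upper half-plane and $\overline{\mathbb H}=\mathbb H\cup\mathbb R$. For $z\in\overline{\mathbb H}$ and real $x$, powers and logarithms of $z-x$ use the argument in $[0,\pi]$.

**2.1. *The process.*** For $\sigma>0$, let $\tilde\mu$ be the stable completely random measure with $\mathbb E\,\mathrm e^{-\int f\,\mathrm d\tilde\mu}=\mathrm e^{-\int f^\sigma\mathrm dP_0}$, and put $T=\tilde\mu(\mathbb R)$. Then (1) is distributed as $\tilde\mu/T$ under the change of measure $T^{-\theta}/\mathbb E T^{-\theta}$ (Pitman and Yor, 1997). Hence (2) converges absolutely a.s. if and only if $\int|x|^\sigma\mathrm dP_0<\infty$. For $\sigma=0$ the condition is $\int\log(1+|x|)\,\mathrm dP_0<\infty$ (Feigin and Tweedie, 1989). Only such base measures enter the definition of $\mathbb M_{\sigma,\theta}$.

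Write $M=\eta_1Z_1+(1-\eta_1)M'$ with $\eta_1,Z_1,M'$ independent. Since $\eta_1$ can be arbitrarily close to one, a closed interval that carries the law of $M$ also carries $P_0$. Moreover $\mathbb E\sum\omega_i^2=(1-\sigma)/(1+\theta)$, so for compactly supported $P_0$

$$\mathbb E M=\int x\,P_0(\mathrm dx),\qquad \operatorname{Var}M=\frac{1-\sigma}{1+\theta}\operatorname{Var}(P_0).\tag{3}$$

**2.2. *Transforms.*** For a probability measure $Q$ on $\mathbb R$ set

$$S(z)=\int(z-x)^{-\theta}Q(\mathrm dx),\qquad U=-\frac1\theta\log S,\qquad \Phi=\mathrm e^{\sigma U},\tag{4}$$

with $U(z)=\int\log(z-x)\,Q(\mathrm dx)$ when $\theta=0$. We say that *$U$ exists* if the relevant integral converges absolutely and $S$ has no zeros in $\mathbb H$. The second requirement is automatic for $\theta\le1$, because the integrand then stays in an open half-plane.

The branch is fixed by $U(z)-\log z\to0$ as $z\to\infty$ in the cone $\mathcal C=\{\operatorname{Im}z\ge|z|/2\}$. In this cone $|1-x/z|\ge1/2$ for real $x$. Therefore, if $Q$ has a finite mean,

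$$U(z)-\log z=O(1/|z|)\qquad(z\to\infty\text{ in }\mathcal C),\tag{5}$$

uniformly over laws with bounded first absolute moment.

If $Q$ is the law of (2), then $U$ exists, and on $\mathbb H$

$$U(z)=\int\log(z-x)\,P_0(\mathrm dx)\quad(\sigma=0),\qquad \Phi(z)=\int(z-x)^\sigma P_0(\mathrm dx)\quad(\sigma>0).\tag{6}$$

The first identity is that of Cifarelli and Regazzini, in the form of Lijoi and Regazzini (2004, Theorem 1). The second is Tsilevich's. The argument of Vershik, Yor and Tsilevich (2004) gives it for unbounded two-sided supports, as follows. The variable $Z=-\mathrm i\int(z-x)\,\tilde\mu(\mathrm dx)$ has real part $T\operatorname{Im}z$, and $\mathbb E\,\mathrm e^{-sZ}=\mathrm e^{-s^\sigma\phi}$ with $\phi=\int(-\mathrm i(z-x))^\sigma\mathrm dP_0$. Integrate against $s^{\theta-1}\mathrm ds$, after subtracting $1$ if $\theta<0$ and $\mathbb E\,\mathrm e^{-sT}$ if $\theta=0$. This gives $\mathbb E Z^{-\theta}=\phi^{-\theta/\sigma}\mathbb E T^{-\theta}$ for $\theta\neq0$, and $\mathbb E\log(Z/T)=\sigma^{-1}\log\phi$ for $\theta=0$, which is (6).

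The function $U$ determines $Q$. Indeed,

$$U'(z)\,\mathrm e^{-\theta U(z)}=\int(z-x)^{-\theta-1}Q(\mathrm dx),\tag{7}$$

and on the imaginary axis the right side is a constant multiple of the Laplace transform of $s^\theta\int\mathrm e^{-\mathrm isx}Q(\mathrm dx)$.

If $|\theta|<1$ and $Q$ has a bounded density $q$ and a finite mean, then $U$ is continuous on $\overline{\mathbb H}$, and for real $y$

$$S(y)=L(y)+\mathrm e^{-\mathrm i\pi\theta}R(y),\qquad L(y)=\int_{-\infty}^y\frac{q(x)\,\mathrm dx}{(y-x)^{\theta}},\quad R(y)=\int_y^\infty\frac{q(x)\,\mathrm dx}{(x-y)^{\theta}}.\tag{8}$$

Thus $\operatorname{Im}U(y)\in[0,\pi]$ depends only on the ratio $L(y)/R(y)$. This is also true for $\theta=0$, where $\operatorname{Im}U=\pi R/(L+R)$.

**2.3. *A fractional derivative.*** Let $\sigma>0$, and let $K$ be holomorphic on $\mathbb H$ and $O(|z|^\sigma)$ at infinity in $\mathcal C$. By Cauchy's estimates the integral

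$$\mathscr DK(z)=-\frac1\sigma\int_0^{\mathrm i\infty}K''(z+w)\,w^{-\sigma}\,\mathrm dw$$

converges. A beta integral gives

$$\mathscr D[(\,\cdot-x)^\sigma](z)=\frac1{z-x}.\tag{9}$$

Changing the order of a Stieltjes transform by fractional calculus is classical (see Schwarz, 2005), and it also underlies Theorem 3.9 of Gaffi, Lijoi and Prünster (2025).

Let $\mathcal K$ be the class of functions that are holomorphic on $\mathbb H$, continuous on $\overline{\mathbb H}$, bounded by a multiple of $(1+|z|)^\sigma$, and $C^2$ on a closed half-disc centred at $0$. For $K\in\mathcal K$ the integral $\mathscr DK(0)$ converges and equals $\lim_{\varepsilon\downarrow0}\mathscr DK(\mathrm i\varepsilon)$.

**LEMMA 2.1.** *For $K\in\mathcal K$, each of the following conditions implies $\operatorname{Im}\mathscr DK(0)\le0$:*

(a) *$K(0)$ and $K'(0)$ are real, and $\operatorname{Im}K\ge0$ on $(0,\infty)$;*

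(b) *$\mathrm e^{-\mathrm i\pi\sigma}K(0)$ and $\mathrm e^{-\mathrm i\pi\sigma}K'(0)$ are real, and $\operatorname{Im}(\mathrm e^{-\mathrm i\pi\sigma}K)\le0$ on $(-\infty,0)$.*

PROOF. Two integrations by parts give

$$\mathscr DK(0)=-(1+\sigma)\int_0^{\mathrm i\infty}\{K(w)-K(0)-K'(0)w\}\,w^{-2-\sigma}\,\mathrm dw .$$

The integrand is $O(|w|^{-\sigma})$ at zero and $O(|w|^{-1-\sigma})$ at infinity, so the ray can be rotated onto either real half-axis. The positive half-axis gives (a). On the negative one, $w=\mathrm e^{\mathrm i\pi}y$ and $w^{-2-\sigma}\mathrm dw=-\mathrm e^{-\mathrm i\pi\sigma}y^{-2-\sigma}\mathrm dy$, which gives (b). □

## 3. Attainable mean distributions.

When $U$ exists, put $\Psi=U'$ if $\sigma=0$, and $\Psi=\mathscr D\Phi$ if $\sigma>0$.

**THEOREM 3.1.** *Let $0\le\sigma<1$ and $\theta>-\sigma$. A probability measure $Q$ on $\mathbb R$ belongs to $\mathbb M_{\sigma,\theta}$ if and only if*

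(i) *$U$ exists and $\operatorname{Im}\Psi\le0$ on $\mathbb H$;*

(ii) *$\Phi(\mathrm iy)-(\mathrm iy)^\sigma\to0$ as $y\to\infty$.*

*Condition* (ii) *is superfluous if $\sigma=0$ or if $Q$ has a finite mean. The base measure is unique, and at its continuity points $s<t$*

$$P_0((s,t])=-\frac1\pi\lim_{\varepsilon\downarrow0}\int_s^t\operatorname{Im}\Psi(x+\mathrm i\varepsilon)\,\mathrm dx.\tag{10}$$

*If moreover $\sigma>0$ and $Q$ is carried by $[0,\infty)$, then $\Phi$ extends continuously to $\mathbb R$ and, with a right derivative,*

$$P_0([0,t])=\frac1{\pi\sigma}\,\frac{\mathrm d}{\mathrm dt}\int_0^t(t-s)^{-\sigma}\operatorname{Im}\big(\mathrm e^{\mathrm i\pi\sigma}\,\overline{\Phi(s)}\big)\,\mathrm ds.\tag{11}$$

Call the pair $(\sigma,\theta)$ *universal* if $\mathbb M_{\sigma,\theta}$ contains every law with a log-concave density on $\mathbb R$. The main result is the following.

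**THEOREM 3.2.** *Let $0\le\sigma<1$ and $\theta>-\sigma$.*

(a) *If $\sigma>0$, then $(\sigma,\theta)$ is universal if and only if the uniform law on $[0,1]$ belongs to $\mathbb M_{\sigma,\theta}$.*

(b) *If $0\le\sigma\le1/2$, then $(\sigma,\theta)$ is universal if and only if $\theta\le1-\sigma$.*

(c) *If $\sigma>1/2$, universality requires $\theta\le2-3\sigma$. It holds whenever*

$$\theta\le0\quad\text{and}\quad(1-\sigma^2)\cot^2(\pi\sigma/2)\ge\sigma^2-\theta^2.\tag{12}$$

(d) *If $\sigma>0$, $\theta\ge0$ and $(\sigma,\theta)$ is universal, then $\mathbb M_{\sigma,\theta}$ also contains every law with a finite mean and a density $q$ such that $q^{-1/(2-\theta)}:\mathbb R\to(0,\infty]$ is convex.*

REMARK 3.3. Since $2-3\sigma<1-\sigma$ for $\sigma>1/2$, the range of $\sigma$ in (b) is the largest possible. Condition (12) holds for $\theta$ close to $-\sigma$, so universal pairs exist for every discount. Part (d) covers, for instance, Student laws with more than one degree of freedom.

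**3.1. *Base measure for an arbitrary mean distribution.***

PROOF OF THEOREM 3.1. Put $\rho(z)=z^\sigma/\sigma$ and $\Theta=\Phi/\sigma$ if $\sigma>0$, and $\rho=\log$, $\Theta=U$ if $\sigma=0$. For $y\ge1$,

$$|\rho(\mathrm iy-x)-\rho(\mathrm iy)|\le\int_0^{|x|}(1+s^2)^{(\sigma-1)/2}\,\mathrm ds,\tag{13}$$

and the left side tends to zero as $y\to\infty$.

Let $Q\in\mathbb M_{\sigma,\theta}$. By (6) and (9),

$$\Psi(z)=\int\frac{P_0(\mathrm dx)}{z-x}.\tag{14}$$

This gives (i), uniqueness and (10). Condition (ii) follows from (13) by dominated convergence. For (11), note that $\operatorname{Im}(\mathrm e^{\mathrm i\pi\sigma}\overline{\Phi(s)})=\sin(\pi\sigma)\int(s-x)_+^\sigma\,\mathrm dP_0$. The integral in (11) therefore equals $\pi\sigma\int(t-x)_+\,\mathrm dP_0$.

Conversely, assume (i) and (ii). The normalization of $U$ and Cauchy's estimates give $\mathrm iy\,\Psi(\mathrm iy)\to1$. By the Nevanlinna representation, (14) holds for some probability measure $P_0$. We claim that

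$$\Theta'(z)=\int\rho'(z-x)\,P_0(\mathrm dx).\tag{15}$$

For $\sigma=0$ this is (14). For $\sigma>0$, the function $D(y)=\Theta''(\mathrm iy)-\int\rho''(\mathrm iy-x)\,\mathrm dP_0$ is $O(y^{\sigma-2})$ at infinity. By (9) and (14), $\int_0^\infty D(y+s)s^{-\sigma}\mathrm ds=0$ for all $y>0$. Replacing $y$ by $y+u$ and integrating against $u^{\sigma-1}\mathrm du$ gives $\int_y^\infty D=0$. Both sides of (15) vanish at $\mathrm i\infty$, so (15) follows.

Next consider

$$g_y(x)=\operatorname{Re}\big[\mathrm i^{-\sigma}\{\rho(\mathrm iy-x)-\rho(\mathrm iy)\}\big]=\frac1{\Gamma(1-\sigma)}\int_0^\infty(1-\cos xs)\,\mathrm e^{-ys}s^{-1-\sigma}\,\mathrm ds,$$

which decreases to zero as $y\to\infty$. We have $\Theta(\mathrm iy)-\rho(\mathrm iy)\to0$, by (ii) if $\sigma>0$ and by the normalization of $U$ if $\sigma=0$. Integrating (15) from $\mathrm i$ to $\mathrm iy$ therefore shows that $\int(g_1-g_y)\,\mathrm dP_0$ stays bounded. By monotone convergence $\int g_1\,\mathrm dP_0<\infty$.

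Since $g_1$ grows like $|x|^\sigma$, or like $\log|x|$ when $\sigma=0$, the mean with base measure $P_0$ exists. By (15), $\Theta(z)-\int\rho(z-x)\,\mathrm dP_0$ is constant, and by (13) the constant is zero. So $Q$ and the law of that mean have the same $U$, and they coincide. Finally, (5) implies (ii) when $Q$ has a finite mean. □

**COROLLARY 3.4.** *Let $\sigma>0$ and $\theta<1$. If $Q_j\in\mathbb M_{\sigma,\theta}$ converge weakly to $Q$ and $\sup_j\int|x|\,\mathrm dQ_j<\infty$, then $Q\in\mathbb M_{\sigma,\theta}$.*

PROOF. The law $Q$ has a finite mean, and $U_j\to U$ locally uniformly on $\mathbb H$. The uniform bound (5) and Cauchy's estimates give $\Psi_j\to\Psi$ by dominated convergence. Hence $\operatorname{Im}\Psi\le0$. □

**3.2. *Comparison with a reference measure.*** From here until the proof of Theorem 3.2 we assume $\sigma>0$. The plan is to write $\Phi$, separately for each point of the real axis, as a mixture of functions covered by Lemma 2.1.

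A *reference measure* is a nondegenerate probability measure $G$ on $[0,1]$ such that $\Phi_G(z)=\int(z-b)^\sigma G(\mathrm db)$ extends holomorphically from $\mathbb H$ across $(0,1)$. By (9), $G$ then has a continuous density on $(0,1)$. We shall use two examples: $\frac12(\delta_0+\delta_1)$, and the base measure of the uniform law when it exists and $\theta<1$.

A pair $(F_1,F_2)$ of zero-free holomorphic functions on $\mathbb H$ is *admissible* if:

- they are continuous on $\overline{\mathbb H}$, have no common zero there, and are $C^2$ near $0$;
- $F_1(0)>0>F_2(0)$, and $F_1'(0),F_2'(0)$ are nonnegative and not both zero;
- their continuous arguments, normalized by $\arg F_1(0)=0$ and $\arg F_2(0)=\pi$, differ by less than $\pi$ on $\mathbb H$.

For $b\in[0,1]$ put $H_b=(1-b)F_1+bF_2$, with argument between those of $F_1$ and $F_2$. Define $b_0\in(0,1)$ by $H_{b_0}(0)=0$. Given $\Phi\in\mathcal K$, set

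$$\Lambda=\frac{\Phi}{\int H_b^\sigma\,G(\mathrm db)},\qquad K_b=\Lambda H_b^\sigma,\qquad\text{so that}\quad\Phi=\int K_b\,G(\mathrm db).\tag{16}$$

The denominator has modulus at least $\cos(\pi\sigma/2)\int|H_b|^\sigma G(\mathrm db)$. Since $G$ is nondegenerate, this is at least a constant times $(|F_1|+|F_2|)^\sigma$. Hence $|K_b|\le C|\Phi|$ uniformly in $b$. Near $0$ the denominator equals $(F_1-F_2)^\sigma\Phi_G(F_1/(F_1-F_2))$, so $\Lambda$ is $C^2$ there. Thus $K_b\in\mathcal K$ for $b\ne b_0$.

**LEMMA 3.5.** *Suppose that $\Lambda(0)>0$, that $\Lambda'(0)$ is real, and that*

$$\operatorname{Im}K_b\ge0\text{ on }(0,\infty)\text{ for }b<b_0,\qquad\operatorname{Im}(\mathrm e^{-\mathrm i\pi\sigma}K_b)\le0\text{ on }(-\infty,0)\text{ for }b>b_0.\tag{17}$$

*Then $\operatorname{Im}\mathscr D\Phi(0)\le0$.*

PROOF. We have $\mathscr D\Phi(\mathrm i\varepsilon)=\int\mathscr DK_b(\mathrm i\varepsilon)\,G(\mathrm db)$, and Lemma 2.1 gives $\lim_{\varepsilon\downarrow 0}\operatorname{Im}\mathscr DK_b(\mathrm i\varepsilon)\le0$ for $b\neq b_0$. By Fatou's lemma it suffices to bound $\operatorname{Im}\mathscr DK_b(\mathrm i\varepsilon)$ from above by a $G$-integrable function of $b$. Away from $b_0$ a constant will do.

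For $b$ near $b_0$ write $\Lambda^{1/\sigma}H_b=h+h'z+O(z^2)$ near $0$. Here $h$ and $h'$ are real, $|h|\asymp|b-b_0|$, $h'$ is bounded below by a positive constant, and the second derivatives are bounded uniformly in $b$. At $z=\mathrm iy$ with $y$ small, both $\Lambda^{1/\sigma}H_b$ and $h+h'z$ lie in $\mathbb H$ and have modulus of order $|h|+y$.

It follows that the second derivative of $K_b(z)-(h+h'z)^\sigma$ at $\mathrm iy$ is $O((|h|+y)^{\sigma-1})$ for small $y$. For the remaining $y$ it is $O(y^{\sigma-2})$. By (9),

$$\Big|\mathscr DK_b(\mathrm i\varepsilon)-\frac{(h')^{\sigma}}{\mathrm i\varepsilon+h/h'}\Big|\le C\big(1+\big|\log|b-b_0|\big|\big).$$

The fraction has negative imaginary part, and the right side is $G$-integrable. □

Write $\{\psi,y\}=\psi'''/\psi'-\frac32(\psi''/\psi')^2$ for the Schwarzian derivative. The next lemma uses the classical comparison between a function with nonpositive Schwarzian derivative and its osculating Möbius map.

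**LEMMA 3.6.** *Let $G$ be a reference measure and $I$ an open interval. Let $\Phi$ have no real zeros, with $\Phi(t+\cdot)\in\mathcal K$ for all $t\in I$. Let $\psi:I\to(0,1)$ be a $C^3$ bijection with $\psi'>0$ and $\{\psi,y\}\le0$, extended by $0$ to the left of $I$ and by $1$ to the right. If $\arg\Phi=\arg\Phi_G\circ\psi$ on $\mathbb R$, then $\operatorname{Im}\mathscr D\Phi\le0$ on $I$.*

PROOF. By translation we consider the point $0\in I$. Let $\chi(y)=\psi(0)+\psi'(0)y/(1+py)$ agree with $\psi$ to second order at $0$. The function $(\psi')^{-1/2}$ has second derivative $-\frac12\{\psi,y\}(\psi')^{-1/2}\ge0$, so it lies above its tangent $\psi'(0)^{-1/2}(1+py)$. On $J=\{y:1+py>0\}$ this gives $\chi\ge\psi$ for $y>0$ and $\chi\le\psi$ for $y<0$.

Take the affine functions $F_1=(1+pz)\chi$ and $F_2=(1+pz)(\chi-1)$. Their slopes are nonnegative and not both zero. This is clear for $p=0$; it follows from $\chi(+\infty)\ge1$ if $p>0$, and from $\chi(-\infty)\le0$ if $p<0$. So the pair is admissible.

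On $J$ the denominator in (16) has argument $\arg\Phi_G(\chi(y))$. Outside $J$ its argument is $0$ for $y>0$ and $\pi\sigma$ for $y<0$. Since $\arg\Phi_G$ is nonincreasing on $\mathbb R$, we get $\arg\Lambda\in[0,\pi\sigma]$ on $(0,\infty)$ and $\arg\Lambda\in[-\pi\sigma,0]$ on $(-\infty,0)$. Also $\arg\Lambda(y)=O(y^3)$ at zero, so $\Lambda(0)>0$ and $\Lambda'(0)$ is real. Finally, $H_b>0$ on $(0,\infty)$ for $b<b_0$, and $H_b<0$ on $(-\infty,0)$ for $b>b_0$. Thus (17) holds. □

**3.3. *Base measure for a uniform mean.*** Henceforth $r=1-\theta$.

**PROPOSITION 3.7.** *If $\sigma>0$ and the uniform law belongs to $\mathbb M_{\sigma,\theta}$, then $\theta\le\min\{1-\sigma,\,2-3\sigma\}$.*

PROOF. The base measure is carried by $[0,1]$, so (3) gives $\frac1{12}\le\frac{1-\sigma}{4(1+\theta)}$, that is, $\theta\le2-3\sigma$.

For the other bound we may assume $\theta>0$. As $y\downarrow1$, (6) gives $\Phi(y)\to\Phi(1)>0$ and $\Phi'(y)\le\sigma(y-1)^{\sigma-1}$. The left side of (7) is therefore $O((y-1)^{\sigma-1})$. The right side is asymptotic to $(y-1)^{-\theta}/\theta$, so $\theta\le1-\sigma$. □

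REMARK 3.8. In particular, no Pitman–Yor process with $\sigma>0$ and $\theta=1$ has a uniform mean. The expression in Proposition 3.14 of Gaffi, Lijoi and Prünster (2025) therefore cannot define a base measure with that property. The same applies to their uniform example for the normalized stable process when $\sigma>2/3$.

**PROPOSITION 3.9.** *Let $\sigma>0$. The uniform law belongs to $\mathbb M_{\sigma,\theta}$ if* (12) *holds, or if $\sigma\le1/2$ and $\theta<1/2$.*

PROOF. In both cases $\theta+\sigma<1$. For the uniform law $S=(z^r-(z-1)^r)/r$, and $U'=\log z-\log(z-1)$ when $\theta=0$. Hence $\Phi''=O(|z-j|^{-1-\theta})$ and $\Psi=O(|z-j|^{-\theta-\sigma})$ near $j=0,1$. Away from these two points $\Psi$ is bounded and continuous on $\overline{\mathbb H}$. By the Phragmén–Lindelöf principle it suffices to prove $\operatorname{Im}\Psi\le0$ on $\mathbb R\setminus\{0,1\}$. Outside $[0,1]$ this follows from Lemma 2.1.

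On $I=(0,1)$ we apply Lemma 3.6 with $G=\frac12(\delta_0+\delta_1)$. Put $u=1-\operatorname{Im}U(y)/\pi$ and

$$\lambda_\beta(u)=\log\frac{\sin\pi\beta u}{\sin\pi\beta(1-u)},\qquad\lambda_\beta'(u)=\pi\beta\{\cot\pi\beta u+\cot\pi\beta(1-u)\},$$

understood as limits when $\beta=0$. By (8), $y/(1-y)=\mathrm e^{\lambda_\theta(u)/r}$. The function $\psi$ required by the lemma is given by $\psi/(1-\psi)=\mathrm e^{\lambda_\sigma(u)/\sigma}$.

The function $\mathrm e^{\lambda_\beta}$ is a ratio of two solutions of $w''+\pi^2\beta^2w=0$, so its Schwarzian derivative is $2\pi^2\beta^2$. By the chain rule, $\{\mathrm e^{\lambda_\beta/a},u\}=2\pi^2\beta^2-\frac12(a^{-2}-1)(\lambda_\beta')^2$. A second use of the chain rule shows that $\{\psi,y\}\le0$ is equivalent to

$$(\sigma^{-2}-1)(\lambda_\sigma')^2-4\pi^2\sigma^2\ \ge\ (r^{-2}-1)(\lambda_\theta')^2-4\pi^2\theta^2.\tag{18}$$

If $\theta\le0$, the right side is at most $-4\pi^2\theta^2$. Since $\lambda_\sigma'\ge\lambda'_\sigma(1/2)=2\pi\sigma\cot(\pi\sigma/2)$, (18) follows from (12). Note that (12) holds whenever $\sigma\le1/2$ and $\theta\le0$.

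Now let $\sigma\le1/2$ and $0<\theta<1/2$, and put $d=\lambda_{1/2}'=\pi/\sin\pi u\ge\pi$. The left side of (18) decreases in $\sigma$, so it is at least $3d^2-\pi^2$.

The function $h(u)=\pi\theta\cot\pi\theta u-\frac\pi2\cot\frac{\pi u}2$ is an odd power series with nonnegative coefficients, so $h(u)\le uh(1)$. Therefore

$$\lambda_\theta'-d=h(u)+h(1-u)\le\pi\theta\cot\pi\theta\le\pi(1-2\theta),$$

where the last step bounds the concave function $x\cot x$ by its tangent at $\pi/2$. Hence $\lambda_\theta'\le2rd$. The difference of the two sides of (18) is then at least

$$(4r^2-1)d^2-\pi^2+4\pi^2\theta^2\ge\pi^2(4r^2+4\theta^2-2)\ge0.\qquad\square$$

**3.4. *Base measure for a log-concave mean.*** Let $\theta<1$. For a density $q$ put $v=q^{-1/(r+1)}$ if $\theta\ge0$, and $v=-\log q$ if $\theta<0$. Call $q$ *regular* if it is a positive Schwartz function and $v''>0$.

For regular $q$, the function $U$ is smooth on $\overline{\mathbb H}$. At infinity $U(z)-\log z=O(1/|z|)$ throughout $\overline{\mathbb H}$, with the corresponding bounds for derivatives. To see this, cut $q$ off smoothly at $|x|=|z|/2$ and, in the outer part, move the derivatives onto the density. Thus $\Phi(t+\cdot)\in\mathcal K$ for all real $t$, and $\Psi$ is bounded and continuous on $\overline{\mathbb H}$. By Theorem 3.1 and the maximum principle, $Q\in\mathbb M_{\sigma,\theta}$ as soon as $\operatorname{Im}\Psi(t)\le0$ for every real $t$.

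Translating $Q$ translates $\Psi$, and reflecting $Q$ replaces $\Psi(z)$ by $-\overline{\Psi(-\bar z)}$. We may therefore take $t=0$ and $k=-q'(0)/q(0)\ge0$. Put

$$c=\frac{k}{r+1},\qquad m(x)=(1+cx)\,q'(x)+k\,q(x),$$

with $-1/c=-\infty$ if $c=0$. The function $w=q^{-1/(r+1)}$ has $w''>0$ for either sign of $\theta$, and $m=(r+1)w^{-r-2}\{cw-(1+cx)w'\}$. The expression in braces vanishes at $0$ and has derivative $-(1+cx)w''$. Hence

$$m>0\text{ on }(-1/c,0),\qquad m(0)=0,\qquad m<0\text{ on }(0,\infty).\tag{19}$$

The sign of $m$ to the left of $-1/c$ is not controlled. There we integrate by parts: apart from the boundary term $(1+cx)q\varphi$, which vanishes at $-1/c$,

$$\int\varphi\, m\,\mathrm dx=\int q\,\{rc\,\varphi-(1+cx)\varphi'\}\,\mathrm dx.\tag{20}$$

Define

$$A(z)=\int_{-\infty}^0(z-x)^r m(x)\,\mathrm dx,\qquad B(z)=-\int_0^\infty(z-x)^r m(x)\,\mathrm dx.$$

Since $m(0)=0$, both functions are $C^2$ on $\overline{\mathbb H}$. For real $y$ write $A=A_1+\mathrm e^{\mathrm i\pi r}A_2$ and $B=B_1+\mathrm e^{\mathrm i\pi r}B_2$, where the indices $1$ and $2$ refer to the kernels $(y-x)_+^r$ and $(x-y)_+^r$. By (20),

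$$A-B=r(1+cz)S,\qquad A_1-B_1=r(1+cy)L,\qquad B_2-A_2=r(1+cy)R.\tag{21}$$

From (19) and (21) we read off the following signs.

- $B_2>0$ everywhere, and $B_2$ is decreasing with $B_2'(0)<0$.
- For $y\ge0$: $A_2=0$, $B_1\ge0$ and $A_1>0$.
- For $y<0$: $B_1=0$, $A_2>0$, and $A_1$ has the sign of $1+cy$.

Moreover $A_2$ and $B_1$ are $O(|y|^{r+2})$ at zero.

When $0<\theta<1$, we have $0<\arg B\le\pi r$ on $\overline{\mathbb H}$. Also $\operatorname{Im}A\ge0$ on $\mathbb R$ and $A=O(|z|^r)$ at infinity, so $\operatorname{Im}A>0$ on $\mathbb H$ by the Phragmén–Lindelöf principle. Thus neither $A$ nor $B$ vanishes on $\overline{\mathbb H}$.

We treat three ranges of $\theta$ in turn.

**PROPOSITION 3.10.** *If $\sigma>0$ and $1/2\le\theta\le1-\sigma$, every law with a regular density belongs to $\mathbb M_{\sigma,\theta}$.*

PROOF. Put $\gamma=\sigma/\theta$, so that $\Phi=S^{-\gamma}$. We shall use the inequality

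$$\operatorname{Re}(\zeta+\mathrm is)^{-\gamma}\le\operatorname{Re}\zeta^{-\gamma}\qquad(0<\arg\zeta<\pi\theta,\ s\ge0).\tag{22}$$

Indeed, the derivative in $s$ is $-\gamma|\zeta+\mathrm is|^{-\gamma-1}\sin\{(1+\gamma)\arg(\zeta+\mathrm is)\}$. The argument stays in $(0,\pi\theta]$ because $\theta\ge1/2$, and $(1+\gamma)\pi\theta=\pi(\theta+\sigma)\le\pi$.

Define

$$S_*=\frac{A-\mathrm e^{2\pi\mathrm i\theta}B}{r(1+cz)},\qquad\Phi_*=S_*^{-\gamma}.$$

The term $-\mathrm e^{2\pi\mathrm i\theta}B$ has argument in $(\pi(2\theta-1),\pi\theta]$, so the numerator has positive imaginary part on $\overline{\mathbb H}$. The principal power $\Phi_*$ is therefore well defined and continuous on $\overline{\mathbb H}$, with value zero at $-1/c$. At infinity $A/z^r$ and $B/z^r$ tend to the positive numbers $q(0)+rc\,Q((-\infty,0))$ and $-\int_0^\infty m$. So the numerator has exact order $|z|^r$, and $\Phi_*\in\mathcal K$.

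Now write $\Phi=K_1+K_2$ with

$$K_1=\frac{\mathrm e^{\mathrm i\pi\sigma}\Phi_*-\mathrm e^{-\mathrm i\pi\sigma}\Phi}{2\mathrm i\sin\pi\sigma},\qquad K_2=\mathrm e^{\mathrm i\pi\sigma}\,\frac{\Phi-\Phi_*}{2\mathrm i\sin\pi\sigma}.$$

On the real axis,

$$S_*=\bar S+\frac{2\mathrm i\sin\pi\theta}{r(1+cy)}\big(A_2-\mathrm e^{\mathrm i\pi\theta}B_1\big).\tag{23}$$

Thus $\Phi_*(y)=\overline{\Phi(y)}+o(y)$ at zero, so $K_1$ and $\mathrm e^{-\mathrm i\pi\sigma}K_2$ have real values and real first derivatives there.

For $y>0$ put $\zeta=\mathrm e^{\mathrm i\pi\theta}S$. By (23), the conjugate of $\mathrm e^{-\mathrm i\pi\theta}S_*$ is $\zeta+\mathrm is$ with $s\ge0$. Then (22) gives $\operatorname{Re}(\mathrm e^{\mathrm i\pi\sigma}\Phi_*)\le\operatorname{Re}(\mathrm e^{-\mathrm i\pi\sigma}\Phi)$, that is, $\operatorname{Im}K_1\ge0$.

For $-1/c<y<0$, (23) reads $S_*=\bar S+\mathrm is$ with $s\ge0$. For $y<-1/c$ we use instead $S_*=S+2\mathrm i\sin(\pi\theta)B_2/(r(1+cy))$, which gives $\bar S_*=\bar S+\mathrm is$ with $s\ge0$. In both cases (22) yields $\operatorname{Re}\Phi_*\le\operatorname{Re}\Phi$, that is, $\operatorname{Im}(\mathrm e^{-\mathrm i\pi\sigma}K_2)\le0$.

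Lemma 2.1 applies to $K_1$ and to $K_2$, so $\operatorname{Im}\Psi(0)\le0$. □

**PROPOSITION 3.11.** *Let $\sigma>0$ and $0<\theta<1/2$. If the uniform law belongs to $\mathbb M_{\sigma,\theta}$, so does every law with a regular density.*

PROOF. By Proposition 3.7, $\sigma\le2/3$ and $\sigma\le r$. Let $G$ be the base measure of the uniform law. Take $F_1=A^{1/r}$ and $F_2=B^{1/r}$, with arguments $\beta_1$ and $\beta_2$. The signs listed after (21) give:

| | $\beta_1$ | $\beta_2$ |
|---|---|---|
| $y\ge0$ | $0$ | in $(0,\pi]$ |
| $-1/c\le y<0$ | in $(0,\pi]$ | $\pi$ |
| $y<-1/c$ | in $(\pi,\pi/r)$ | $\pi$ |

Since $r>1/2$, the bounded nonconstant harmonic function $\beta_1-\beta_2$ lies in $(-\pi,\pi)$ on $\mathbb H$.

For $y>-1/c$, (20) gives

$$A_1(y)=\int_{-1/c}^{y\wedge0}(y-x)^r m(x)\,\mathrm dx+r\int_{-\infty}^{-1/c}\frac{1+cy}{y-x}\,(y-x)^rq(x)\,\mathrm dx.$$

Both terms are nondecreasing in $y$. In particular $F_1'(0)\ge0$. As $F_2'(0)>0$, the pair is admissible.

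Put $\Sigma=\int_0^1H_b^{-\theta}\,\mathrm db$, with argument between $-\theta\beta_1$ and $-\theta\beta_2$. Then $\int H_b^\sigma G(\mathrm db)=\Sigma^{-\sigma/\theta}$. Indeed, for $(F_1,F_2)=(y,y-1)$ with $y>1$ this is (6), and the general case follows by homogeneity and analytic continuation in $F_2/F_1\in\mathbb C\setminus(-\infty,0]$.

Since $(F_1-F_2)\Sigma=(A-B)/r$, (21) gives

$$\Lambda=N^{-\sigma/\theta},\qquad N=\frac S\Sigma=\frac{F_1-F_2}{1+cz}.$$

With $\nu=\arg S-\arg\Sigma$, we obtain

$$\arg K_b=\sigma(\arg H_b-\nu/\theta).\tag{24}$$

On $\mathbb R$ we have $-\pi\theta<\arg S<0$, so $|\nu|\le\pi\theta$ for $y>-1/c$. As $N(0)>0$ and $N'(0)$ is real, the same holds for $\Lambda$.

It remains to check (17). For $s_1,s_2\ge0$, the quantity $\operatorname{Re}(s_1+\mathrm e^{\mathrm i\pi r}s_2)^{1/r}$ is nondecreasing in $s_1$ and nonincreasing in $s_2$. This is because the two partial derivatives of the power have arguments in $[0,\pi\theta]$ and $[\pi r,\pi]$, and $\theta<1/2<r$.

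*The range $y>0$, $b<b_0$.* Here $F_1(y)\ge F_1(0)$ and $\operatorname{Re}F_2(y)\ge-B_2(y)^{1/r}\ge F_2(0)$. So $\operatorname{Re}H_b>0$ and $0\le\arg H_b\le\pi/2$. Also $\operatorname{Im}N\le0$, so $-\pi\theta\le\nu\le0$. By (24), $0\le\arg K_b\le3\pi\sigma/2\le\pi$.

*The range $-1/c<y<0$, $b>b_0$.* Here $F_2(y)\le F_2(0)$ and $\operatorname{Re}F_1(y)\le A_1(y)^{1/r}\le F_1(0)$. So $\operatorname{Re}H_b<0$ and $\pi/2\le\arg H_b\le\pi$. Also $\operatorname{Im}N\ge0$, so $0\le\nu\le\pi\theta$. Hence $-\pi\le-3\pi\sigma/2\le\arg K_b-\pi\sigma\le0$.

*The range $y<-1/c$.* Here $\pi\le\arg H_b\le\beta_1$ and $0<\nu<\theta\beta_1<\pi$. Since $N$ is a positive multiple of $|F_1|\mathrm e^{\mathrm i(\beta_1-\pi)}-|F_2|$, we have $\nu\ge\beta_1-\pi$. Hence $-\pi\le-\sigma\beta_1\le\arg K_b-\pi\sigma\le0$, where the first inequality uses $\sigma\le r$.

So (17) holds, at $-1/c$ by continuity, and Lemma 3.5 gives $\operatorname{Im}\Psi(0)\le0$. □

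**PROPOSITION 3.12.** *Let $-\sigma<\theta\le0$. If the uniform law belongs to $\mathbb M_{\sigma,\theta}$, so does every law with a regular density.*

PROOF. Let $G$ be the base measure of the uniform law, and define $\psi:\mathbb R\to(0,1)$ by $\psi/(1-\psi)=(L/R)^{1/r}$. By (8), $\arg\Phi=\arg\Phi_G\circ\psi$, and $\psi$ tends to $0$ and $1$ at the two ends of the line. By Lemma 3.6 it suffices to show that $\psi'>0$ and $\{\psi,y\}\le0$.

If $\theta=0$, then $\psi'=q$ and $(\psi')^{-1/2}=v$ is convex, as required. So let $1<r<2$. Both properties are invariant under translation and reflection of $q$, and we prove them at $y=0$ with $k\ge0$.

*Step 1: the Schwarzian derivative.* Let $\nu_-$ and $\nu_+$ be the images under $Y=1/|x|$ of

$$\frac{|x|^rm(x)\,\mathrm dx}{A_1(0)}\ \text{ on }(-\infty,0),\qquad-\frac{x^rm(x)\,\mathrm dx}{B_2(0)}\ \text{ on }(0,\infty).$$

Both have total mass one. The measure $\nu_+$ is positive, while $\nu_-$ may be signed. Put

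$$\ell_\pm=\int Y\,\mathrm d\nu_\pm,\qquad V_\pm=\int(Y-\ell_\pm)^2\,\mathrm d\nu_\pm,\qquad T_\pm=\int Y(Y-\ell_\pm)^2\,\mathrm d\nu_\pm.$$

These integrals converge because $m(0)=0$ and $r>1$.

By (21), $(L/R)^{1/r}$ is a positive multiple of $f/g$ near $0$, where $f^r=(A_1-B_1)/A_1(0)$ and $g^r=(B_2-A_2)/B_2(0)$. As $y\downarrow0$ we have $f(y)^r=\int(1+yY)^r\mathrm d\nu_-+o(y^3)$. Expanding gives, at zero,

$$f=1,\quad f'=\ell_-,\quad f''=(r-1)V_-,\quad f'''=-(r-1)\{(2-r)T_-+(r+1)\ell_-V_-\}.$$

The same formulae with index $+$ hold for $y\mapsto g(-y)$. Put $\ell=\ell_-+\ell_+=(f/g)'(0)$, which is positive by Steps 2 and 3 below. Direct differentiation gives

$$\ell\,\{f/g,0\}=f'''-g'''-3\ell_+f''-3\ell_-g''-\frac{3(f''-g'')^2}{2\ell}\le-(r-1)\Delta,$$

where

$$\Delta=(2-r)(T_-+T_+)+V_-\{(r+1)\ell_-+3\ell_+\}+V_+\{(r+1)\ell_++3\ell_-\}.$$

We must show that $\Delta\ge0$.

*Step 2: the left side.* By (20), the contribution of $x<-1/c$ to $A_1(0)\int\varphi\,\mathrm d\nu_-$ is

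$$\int_{-\infty}^{-1/c}q(x)|x|^{r-1}\{r\varphi(Y)+(c-Y)\varphi'(Y)\}\,\mathrm dx.$$

In view of (19), $\int\varphi\,\mathrm d\nu_-\ge0$ whenever $\varphi\ge0$ on $(0,\infty)$ and $r\varphi+(c-Y)\varphi'\ge0$ on $(0,c)$.

This applies to $\varphi=Y$. With $e=Y-\ell_-$, it also applies to $\varphi=e^2+c^2/r^2$ and to $\varphi=Ye^2+c^3/(16r)$, because on $(0,c)$

$$re^2+2(c-Y)e\ge-\frac{c^2}r,\qquad(rY+c-Y)e^2+2Y(c-Y)e\ge-\frac{Y^2(c-Y)^2}c\ge-\frac{c^3}{16}.$$

Hence

$$\ell_-\ge0,\qquad V_-\ge-\frac{c^2}{r^2},\qquad T_-\ge-\frac{c^3}{16r}.\tag{25}$$

*Step 3: the right side.* Clearly $\ell_+>0$. We claim that

$$\ell_+\ge c,\qquad T_+\ge\frac{(r+1)c^2}{r^2}\,\ell_+,\qquad V_+\ge\frac{2c^2}{r(r+2)}.\tag{26}$$

On $(0,\infty)$, log-concavity gives $q'\le-kq$ and hence $-m\ge kcxq$. By (20), with integrals over $(0,\infty)$,

$$B_2(0)=r\int x^{r-1}q,\qquad B_2(0)\,\ell_+=(r-1)\int x^{r-2}q-c\int x^{r-1}q.$$

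Since $(r-1)\int x^{r-2}q=-\int x^{r-1}q'\ge k\int x^{r-1}q$, the first bound follows.

Minimizing a quadratic shows that $\int_0^ax^{r-2}(1-sx)^2\mathrm dx\ge r^{-2}\int_0^ax^{r-2}\mathrm dx$ for all $a>0$ and real $s$. As $q$ is decreasing on $(0,\infty)$, it is a mixture of indicators of intervals $(0,a)$. This gives the second bound:

$$B_2(0)\,T_+\ge kc\int x^{r-2}(1-\ell_+x)^2q\ge\frac{kc}{r^2}\int x^{r-2}q\ge\frac{kc}{r^2}B_2(0)\,\ell_+.$$

For the third bound, note that $\mathrm e^{kx}q(x)$ decreases to zero on $(0,\infty)$. So $q$ is a mixture of the functions $\mathrm e^{-kx}\mathbb 1_{(0,a)}(x)$, and $-m\,\mathrm dx$ is the same mixture of the measures

$$kcx\,\mathrm e^{-kx}\mathbb 1_{(0,a)}(x)\,\mathrm dx+(1+ca)\,\mathrm e^{-ka}\delta_a.$$

The variance of a mixture is at least the average of the variances. It therefore suffices to treat one such measure, and by scaling we may take $a=1$. The integrals of $x^r$, $x^{r-1}$ and $x^{r-2}$ against it equal $\mathrm e^{-k}$ times

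$$n,\qquad1+cn,\qquad1+c+\frac{r+1}{r}c^2n,$$

where

$$n=r\,\mathrm e^k\int_0^1x^{r-1}\mathrm e^{-kx}\,\mathrm dx=\sum_{j\ge0}n_jc^j,\qquad n_j=\prod_{i=1}^j\frac{r+1}{r+i}.$$

The variance is thus $c^2/r-(1+cn-n)/n^2$. Now $1+cn-n=\sum_{j\ge0}(n_{j+1}-n_{j+2})c^{j+2}$, and since $n_in_{j-i}\ge n_j\ge n_{j+1}$,

$$n_{j+1}-n_{j+2}=\frac{(j+1)\,n_{j+1}}{r+j+2}\le\frac1{r+2}\sum_{i=0}^jn_in_{j-i}.$$

So $1+cn-n\le c^2n^2/(r+2)$, which completes the proof of (26).

*Step 4: conclusion.* Insert (25) and (26) into $\Delta$ and use $c^3\le c^2\ell_+$. This gives

$$\Delta\ge\frac{(2-r)c^2}{r^2}\left\{\frac{r-1}{r+2}\,\ell_-+\Big(r+1-\frac r{16}-\frac{2r+3}{r+2}\Big)\ell_+\right\}\ge0,$$

because $r+1-r/16>31/16$ and $(2r+3)/(r+2)<7/4$ for $1<r<2$. □

PROOF OF THEOREM 3.2. *Approximation.* Let $\sigma>0$ and $\theta<1$, and suppose that all laws with regular densities belong to $\mathbb M_{\sigma,\theta}$. Let $Q$ have a finite mean and a density whose function $v$ is convex; every log-concave law is of this kind. We show that $Q\in\mathbb M_{\sigma,\theta}$.

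By Corollary 3.4 we may condition $Q$ on a compact interval $I$ in the interior of its support. Extend $v|_I$ to a convex Lipschitz function on $\mathbb R$, add $j\operatorname{dist}(\cdot,I)$, mollify at scale $j^{-2}$, and add $\mathrm e^{x^2}/j$. For large $j$ the resulting function $v_j$ defines, after normalization, a regular density. Outside $I$, the inequality $\frac j2d+\mathrm e^{x^2}/j\ge(2d\,\mathrm e^{x^2})^{1/2}$ with $d=\operatorname{dist}(x,I)$ supplies a rapidly decaying majorant independent of $j$. So these densities converge to $q$ in $L^1((1+|x|)\mathrm dx)$, and Corollary 3.4 applies.

*The case $\sigma>0$.* If the uniform law belongs to $\mathbb M_{\sigma,\theta}$, then $\theta\le1-\sigma$ by Proposition 3.7. One of Propositions 3.10–3.12 then applies, and approximation gives (a) and (d). The necessary conditions in (b) and (c) are Proposition 3.7. The sufficient conditions follow from Proposition 3.10 and approximation when $\theta\ge1/2$, and from Proposition 3.9 and (a) otherwise.

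*The case $\sigma=0$.* Let $Q$ be log-concave and $0<\theta<1$. We have shown that $\operatorname{Im}\mathscr D\mathrm e^{\sigma U}\le0$ for all small $\sigma>0$. Since $(\mathrm e^{\sigma U})''/\sigma=(U''+\sigma U'^2)\mathrm e^{\sigma U}$, dominated convergence gives $\mathscr D\mathrm e^{\sigma U}\to U'$ as $\sigma\downarrow0$. So $\operatorname{Im}U'\le0$ on $\mathbb H$, and this persists in the limit $\theta\uparrow1$. By Theorem 3.1, $(0,\theta)$ is universal for $\theta\le1$.

Finally let $\theta>1$, and suppose that the density proportional to $\mathrm e^{-kx}$ on $[0,1]$ has a base measure $P_0$, necessarily carried by $[0,1]$. As $y\downarrow1$ we have $S(y)\asymp(y-1)^{1-\theta}$. By (6),

$$P_0(\{1\})=\lim_{y\downarrow1}\frac{U(y)}{\log(y-1)}=1-\frac1\theta.$$

By (3) the mean of this density is then at least $1-1/\theta$. But it is at most $1/k$, a contradiction for large $k$. □

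EXAMPLE (Normalized stable case). For $\theta=0$, condition (12) reads $\sigma\le\cos(\pi\sigma/2)$. Every log-concave law is therefore the mean distribution of a normalized stable process when $0<\sigma\le0.594$, and this fails when $\sigma>2/3$. In the first range, the uniform and triangular problems considered by Gaffi, Lijoi and Prünster (2025) do have solutions.

EXAMPLE (Uniform case). At the corner $\sigma=\theta=1/2$, the uniform law has $\Phi=1/S=\frac12(\sqrt z+\sqrt{z-1})$, so $P_0=\frac12(\delta_0+\delta_1)$. This is Lévy's uniform law for the time a Brownian bridge spends above zero; see Pitman (2018). Both bounds of Proposition 3.7 are equalities at this point.

## 4. Application to mixture models.

The mean of a mixture is a linear functional of its mixing measure, and Gaffi, Lijoi and Prünster (2025, Section 4) use this to transfer their formulae to mixtures. The same observation transfers existence. Let $\kappa$ be a density on $\mathbb R$ with mean zero, let $\tilde P_{\sigma,\theta}$ be a Pitman–Yor process on $\mathbb R\times(0,\infty)$, and set

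$$\tilde f(y)=\int\frac1\tau\,\kappa\Big(\frac{y-x}\tau\Big)\,\tilde P_{\sigma,\theta}(\mathrm dx,\mathrm d\tau).$$

**COROLLARY 4.1.** *Let $(\sigma,\theta)$ be universal, for instance $0\le\sigma\le1/2$ and $-\sigma<\theta\le1-\sigma$, and let $Q$ have a log-concave density. Then* (10) *defines a probability measure $P_0$. If the base measure of the mixture has $x$-marginal $P_0$ and a $\tau$-marginal with finite mean, then $\int y\tilde f(y)\,\mathrm dy$ exists a.s. and has law $Q$.*

PROOF. The first claim follows from Theorems 3.1 and 3.2. Each marginal of $\tilde P_{\sigma,\theta}$ is a Pitman–Yor process whose mean exists, so $\int|y|\tilde f(y)\,\mathrm dy\le C\int(|x|+\tau)\,\mathrm d\tilde P_{\sigma,\theta}<\infty$ a.s. By Fubini's theorem $\int y\tilde f(y)\,\mathrm dy=\int x\,\mathrm d\tilde P_{\sigma,\theta}$, and the latter has law $Q$. □
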